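# Adversarial Training of Diffusion Models Matches Distributional Robustness with an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Probabilistic Models (DPMs) are trained on exact noisy data but run on their own outputs. Wang et al. (2025) model this mismatch by Distributionally Robust Optimization (DRO) over a Kullback–Leibler (KL) ball. Their main theorem identifies DRO with a perturbed noise prediction problem, which they replace by Adversarial Training (AT). We show that their AT objective and DRO are not equivalent, even after rescaling the radius. We then prove that equivalence holds when the adversary acts in $K$ rounds, interleaved with the injection of noise. For every data distribution, dimension, radius $r$ and $L$-Lipschitz denoiser, the square roots of the two losses differ by at most $Lr/(K+1)$. If the radius may change by a factor $A$, the error is $Lr/(1+A+\dots+A^K)$. For $1\le A\le2$, no other timing or weighting of the rounds saves more than a constant factor in their number. A variant covers all measurable networks.

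## 1 Introduction

DPMs (Ho et al., 2020) generate data by applying a denoising network repeatedly. In training, the network receives a clean sample plus Gaussian noise. In sampling, it receives the result of its earlier steps, whose distribution is different. This mismatch is known as exposure bias.

Wang et al. (2025) propose to train against all input distributions in a KL ball. Their Theorem 1 states that some perturbation $\delta_t$ makes this DRO problem equivalent to minimizing, summed over $t$,

$$\mathbb E\Big\|\epsilon_\theta\big(\sqrt{\bar\alpha_t}x_0+\sqrt{1-\bar\alpha_t}\,\epsilon+\delta_t,\,t\big)-\epsilon-\frac{\delta_t}{\sqrt{1-\bar\alpha_t}}\Big\|^2. \tag{1}$$

This $\delta_t$ is defined through the unknown worst-case distribution. They bound it in probability and then maximize the integrand of (1) over a norm ball. We call the result *one-shot AT*. The argument does not bound the difference between the AT loss and the DRO loss.

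We strengthen this theorem to a two-sided comparison between DRO and an explicit AT objective of the form (1), uniformly over networks. The main change is that the adversary commits to each part of $\delta_t$ before all of the noise is drawn. Our contributions are as follows.

- We show that one-shot AT can differ from DRO by the largest possible amount, in either direction. A separation remains after both losses are minimized (Propositions 1 and 2).
- We prove that $K$-round AT is equivalent to DRO, with an explicit dimension-free error (Theorem 1). After a slight smoothing of the network, no regularity is needed (Theorem 2).
- We prove that the number of rounds in Theorem 1 is optimal up to an absolute constant (Theorem 3).

## 2 Related Work

**Distribution Mismatch in DPM.** Ning et al. (2023) reduce exposure bias by adding random perturbations to the training inputs, and Wang et al. (2025) make the perturbations adversarial. Zhou (2026) shows that small errors under the training distributions do not ensure Wasserstein convergence of the sampler. Luo et al. (2026) give minimax rates for score estimation when the clean data distribution shifts. We keep the clean data fixed and let the noise shift.

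**Adversarial Training and DRO.** The usual correspondence between AT and DRO concerns Wasserstein balls (Sinha et al., 2018; Pydi & Jog, 2020; Abdollahpoorrostam et al., 2026). Krainovic et al. (2023) characterize optimal robust linear denoisers for subspace signals. A KL ball around a Gaussian lies inside a Wasserstein ball (Talagrand, 1996), but this compares the losses in one direction only.

**Entropy and Stochastic Control.** Relative entropy is the least energy of a drift acting continuously on a Brownian motion (Föllmer, 1985; Boué & Dupuis, 1998; Lehec, 2013). This known fact is the case of infinitely many rounds, and it motivates our objective. For general controlled diffusions, piecewise constant policies have error of order $K^{-1/6}$ (Krylov, 1999), improved to $K^{-1/4}$ by Jakobsen et al. (2019). Huang et al. (2020) study a splitting scheme that alternates Gaussian averaging with pointwise optimization. Our setting is more special, and we determine its optimal dimension-free order.

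Our upper bound starts from the sequential coupling of Marton (1986) and Talagrand (1996). Nonuniform time grids have been used to improve rates in discrete hedging (Geiss, 2002). One test function in our lower bound is inspired by the random energy model (Derrida, 1981).

## 3 Preliminary

**Diffusion Probabilistic Models.** Let $x_0\in\mathbb R^d$ have finite second moment, and let $\epsilon\sim\gamma=\mathcal N(0,I)$ be independent of it. We fix a step $t$. All results hold step by step, for any noise schedule. Put $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$. A noise predictor corresponds to the denoiser $f(y)=y-\sigma\epsilon_\theta(\sqrt{\bar\alpha_t}\,y,t)$. Define

$$\ell_f(x_0,z)=\sigma^{-2}\|f(x_0+\sigma z)-x_0\|^2 .$$

With $\delta_t=\sqrt{1-\bar\alpha_t}\,u$, the integrand of (1) equals $\ell_f(x_0,\epsilon+u)$. If $f$ is $L$-Lipschitz, so is $z\mapsto\sqrt{\ell_f(x_0,z)}$.

**Robust Objectives.** The standard, one-shot AT and DRO losses are

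$$\mathcal L(f)=\mathbb E\,\ell_f(x_0,\epsilon),\qquad \mathcal L^{\rm one}_r(f)=\mathbb E\sup_{\|u\|\le r}\ell_f(x_0,\epsilon+u),\qquad \mathcal L^{\rm DRO}_r(f)=\sup_\nu\mathbb E_{x_0}\mathbb E_{z\sim\nu_{x_0}}\ell_f(x_0,z).$$

The last supremum is over Markov kernels with $D_{KL}(\nu_{x_0}\|\gamma)\le r^2/2$ for every $x_0$. Both adversaries can thus afford a mean shift of length $r$.

**Remark 1.** This conditional form of DRO is the one from which Wang et al. (2025, Lemma 1) derive their Theorem 1, with one correction. They write the ball as $D_{KL}(\gamma\|\nu)\le\eta$, whereas their use of Talagrand's inequality requires our order of arguments. With their order, the ball allows mass $1-e^{-\eta}$ at an arbitrary point, so every unbounded denoiser has infinite DRO loss.

**Wasserstein Distance.** Let $\mathsf W_2$ be the quadratic Wasserstein distance. We use Talagrand's inequality and the Donsker–Varadhan inequality:

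$$\mathsf W_2^2\big(\nu,\mathcal N(0,hI)\big)\le 2h\,D_{KL}\big(\nu\,\|\,\mathcal N(0,hI)\big), \tag{2}$$

$$\mathbb E_\nu G\le D_{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^{G}\qquad(G\ge0). \tag{3}$$

## 4 Interleaved Adversarial Training of Diffusion Models

We first explain why one-shot AT must be modified. We then give the modification and prove its equivalence to DRO.

### 4.1 Does One-Shot AT Solve the DRO Problem?

Let $f$ be $L$-Lipschitz. By (2) and Minkowski's inequality, both $\sqrt{\mathcal L_r^{\rm one}}$ and $\sqrt{\mathcal L_r^{\rm DRO}}$ lie in $[\sqrt{\mathcal L},\sqrt{\mathcal L}+Lr]$. Hence they differ by at most $Lr$. This trivial bound cannot be improved.

**Proposition 1.** *Fix $L,r,r'>0$. There are sequences of data distributions and $L$-Lipschitz denoisers along which, respectively,*

1. *$\mathcal L^{\rm one}_{r'}\to0$ while $\mathcal L^{\rm DRO}_r\ge L^2r^2$;*
2. *$\mathcal L^{\rm DRO}_{r'}\to0$ while $\mathcal L^{\rm one}_r\to L^2r^2$.*

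The proof is in Appendix A.1. The first failure occurs because a KL ball allows rare large shifts. It rules out every almost surely bounded perturbation, so the budget must be imposed on average. The second occurs because the one-shot adversary exploits the exact value of the noise.

The discrepancy is not confined to poorly trained networks. Let $\mathcal L_*=\inf_f\mathcal L(f)$, and define the *price of robustness* of each objective by $P^\bullet_r=\inf_f\mathcal L_r^\bullet(f)-\mathcal L_*$. Both infima are over all Borel denoisers.

**Proposition 2.** *For all $r,r',N>0$, some finitely supported data distribution has $P_r^{\rm one}>N\,P_{r'}^{\rm DRO}$.*

The proof is in Appendix A.2.

### 4.2 Distributional Robustness via Interleaved Perturbations

Write $\epsilon=B(1)$ for a standard Brownian motion $B$. A *$K$-round scheme* consists of times $1\ge\tau_1>\dots>\tau_K\ge0$ and weights $c_1,\dots,c_K>0$. The $k$-th move $u_k$ may depend on $x_0$, on an independent random seed, and on $B$ up to time $1-\tau_k$. Thus $\tau_k$ is the variance of the noise that is still hidden. Define

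$$\mathcal L_r^{\rm AT}(f)=\sup\Big\{\mathbb E\,\ell_f\Big(x_0,\epsilon+\sum_{k=1}^Ku_k\Big):\ \mathbb E\Big[\sum_{k=1}^K\frac{\|u_k\|^2}{c_k}\,\Big|\,x_0\Big]\le r^2\Big\}. \tag{4}$$

We call the constrained quantity the *energy*. Objective (4) is (1), maximized over $\delta_t=\sqrt{1-\bar\alpha_t}\sum_ku_k$.

Set $\tau_0=1$ and $\tau_{K+1}=0$. A scheme is *canonical* if $c_k=\tau_k-\tau_{k+1}$. Its training input is simple to generate. Start from $z\sim\mathcal N(0,(1-\tau_1)I)$. In round $k$, add $u_k$ and then fresh $\mathcal N(0,c_kI)$ noise. The network is trained to predict the final $z$.

**Theorem 1.** *Let $K\ge0$, $A\ge1$ and $\rho=(1+A+\dots+A^K)^{-1}$. Take the canonical scheme with*

$$\sqrt{\tau_k}=\rho\,(1+A+\dots+A^{K-k}).$$

*For every data distribution, every $r>0$ and every $L$-Lipschitz denoiser $f$,*

$$\sqrt{\mathcal L^{\rm AT}_{r}(f)}\ \le\ \sqrt{\mathcal L_r^{\rm DRO}(f)}\ \le\ \sqrt{\mathcal L_{Ar}^{\rm AT}(f)}+\frac{Lr}{1+A+\dots+A^K}. \tag{5}$$

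The proof is in Appendix A.3. The scheme does not depend on the data, the network, the radius or the dimension. For $A=1$ the radii coincide and the error is $Lr/(K+1)$. For fixed $A>1$, a prescribed error requires only logarithmically many rounds in $L$.

Since (5) is uniform in $f$, it also compares minimizers within any architecture.

**Corollary 1.** *Let $\hat f$ minimize $\mathcal L^{\rm AT}_{Ar}$ over a class of $L$-Lipschitz denoisers. For every $f$ in the class,*

$$\sqrt{\mathcal L_r^{\rm DRO}(\hat f)}\le\sqrt{\mathcal L(f)+A^2\big(\mathcal L_r^{\rm DRO}(f)-\mathcal L(f)\big)}+\rho Lr .$$

In particular, for $A=1$ an AT minimizer minimizes the root DRO loss to within $Lr/(K+1)$.

The Lipschitz assumption and the additive error can both be removed by smoothing the trained network slightly.

**Theorem 2.** *Let $A>1$ and $(A^{2K}-1)(A^2-1)\ge(1+\sqrt d/r)^2$. Take the canonical scheme with $\tau_k=A^{-2k}$ for $k\le K$. For a Borel denoiser $f$, let $\bar f(y)=\mathbb Ef(y+\sigma A^{-K}\epsilon)$, set to zero where the expectation does not exist. Then, for every data distribution,*

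$$\mathcal L_r^{\rm DRO}(\bar f)\le\mathcal L^{\rm AT}_{A^2r}(f)\le\mathcal L^{\rm DRO}_{A^2r}(f),\qquad\text{and}\qquad P_r^{\rm DRO}\le P_{A^2r}^{\rm AT}\le A^4P_r^{\rm DRO}.$$

The proof is in Appendix A.4. For any fixed $A>1$, a number of rounds of order $\log(2+d/r^2)$ therefore recovers the price of distributional robustness within a factor $A^4$. By Proposition 2, one-shot AT does not recover it within any universal factor.

## 5 Adversarial Training under a Limited Number of Rounds

Write $A=1+\kappa$. Theorem 1 reaches error at most $\rho Lr$ as soon as $K+1\ge\Phi(\kappa,\rho)$, where

$$\Phi(\kappa,\rho)=\frac{\log(1+\kappa/\rho)}{\log(1+\kappa)},\qquad\Phi(0,\rho)=\frac1\rho .$$

One might hope to do better with other times, with higher-order quadrature weights, or with a last move made after all the noise is revealed. The next theorem excludes these possibilities, even if both inequalities in (5) are allowed an error.

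**Theorem 3.** *Fix $L,r>0$, $\kappa\in[0,1]$ and $\rho\in(0,1]$, and let $A=1+\kappa$. Suppose that a $K$-round scheme, not necessarily canonical, satisfies*

$$\sqrt{\mathcal L_r^{\rm AT}(f)}\le\sqrt{\mathcal L_r^{\rm DRO}(f)}+\rho Lr,\qquad\sqrt{\mathcal L_r^{\rm DRO}(f)}\le\sqrt{\mathcal L_{Ar}^{\rm AT}(f)}+\rho Lr \tag{6}$$

*in every dimension, for all data distributions and all $L$-Lipschitz $f$. Then $K+1\ge\Phi(\kappa,\rho)/4000$.*

The proof, in Appendix B, studies the step function $C(\tau)=\sum_{k:\tau_k\le\tau}c_k$. A network that responds to the largest noise coordinate forces $C(\tau)$ to stay essentially below $\tau$. An oscillating network forces $C(\tau)$ to be close to $\tau$ on average, at every scale. A step function needs many jumps to do both.

Thus the best error at equal radii is $\Theta(Lr/K)$. For $A\le2$, the least value of $K+1$ achieving (6) is $\Theta(\Phi(\kappa,\rho))$.

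## 6 Conclusion

AT and KL-based DRO for diffusion models become equivalent when perturbations are interleaved with the noise and their budget is imposed in mean square. We determined the number of rounds this requires, up to an absolute constant, among dimension-independent schemes. Our results concern population objectives. They do not bound the cost of computing the adversary's best moves, and we have not tested the objective experimentally.

## A Proofs in Section 4

### A.1 Proof of Proposition 1

Given a 1-Lipschitz $g:\mathbb R^d\to\mathbb R$, take $x_0=0$ and $f(y)=\sigma L\,g(y/\sigma)e_1$. Then $f$ is $L$-Lipschitz and $\ell_f(0,z)=L^2g(z)^2$. We call this *testing with $g$*. By homogeneity, we take $L=1$ in all such tests.

**Lemma 1.** *Let $d\ge2$, $b=\sqrt{2\log d}$, $a>b$ and $g_a(z)=\min\{(\max_iz_i-b)_+,\,a-b\}$. Testing with $g_a$ gives, for all $\lambda\in(0,1)$,*

$$\mathcal L_r^{\rm DRO}\le\frac1\lambda\cdot\frac{a-b}{a+b}\Big(r^2+\frac2{(1-\lambda)b}\Big).$$

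*Proof.* Let $\mu=(a-b)/(a+b)$ and $m=\max_iz_i$. For $m\in[b,a]$,

$$(m-b)^2=\frac{m-b}{m+b}(m^2-b^2)\le\mu(m^2-b^2).$$

Hence $g_a^2\le\mu(m^2-b^2)$ for all $m\ge b$. Summing over coordinates, and using $d=e^{b^2/2}$ and $v^2-b^2\ge2b(v-b)$, we get

$$\mathbb E_\gamma e^{\lambda g_a^2/(2\mu)}\le1+\int_b^\infty e^{-(1-\lambda)(v^2-b^2)/2}\,dv\le1+\frac1{(1-\lambda)b}.$$

Now apply (3). ∎

*Proof of Proposition 1.* For part 1, test with $g(z)=(z-M)_+$ in dimension one. Then $\mathcal L_{r'}^{\rm one}=\mathbb E(\epsilon+r'-M)_+^2\to0$ as $M\to\infty$. For $m>\max\{r,M\}$, let $p=r^2/m^2$ and $\nu=(1-p)\gamma+p\,\mathcal N(m,1)$. Convexity gives $D_{KL}(\nu\|\gamma)\le r^2/2$. By Jensen's inequality, $\mathbb E_\nu g^2\ge p(m-M)^2$, which tends to $r^2$ as $m\to\infty$.

For part 2, test with $g_{b+r}$ and let $d\to\infty$. Lemma 1 gives $\mathcal L^{\rm DRO}_{r'}\to0$. The Gaussian maximum satisfies $\max_i\epsilon_i-b\to0$ in probability. Adding $r$ to the largest coordinate therefore shows $\mathcal L_r^{\rm one}\to r^2$. ∎

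### A.2 Proof of Proposition 2

By rescaling the data, assume $\sigma=1$. We choose $\vartheta>0$ small and then $b$ large. Define $p$ by $p/(1-p)=e^{-b^2/2}$. Put $d=\lfloor r^2/(18\vartheta^3p)\rfloor$ and $m=dp$, so that

$$18\vartheta^3m\le r^2\le36\vartheta^3m .$$

Let the coordinates of $x_0$ be independent, equal to $b$ with probability $p$ and to $0$ otherwise.

For one coordinate, let $v$ be the observation minus $b$, and let $\varphi$ be the standard normal density. On the events that the coordinate is $b$ and $0$, the subdensities of $v$ are $q_1=p\varphi(v)$ and $q_0=p\varphi(v)e^{-bv}$. The scalar Bayes risk is

$$R=b^2\int\frac{q_0q_1}{q_0+q_1}\le pb^2,$$

and $\mathcal L_*=dR$.

*Upper bound for DRO.* Estimate each coordinate by $b\,\mathbf 1\{v>0\}$. The error probability is $\int\min(q_0,q_1)\le p$. The risk exceeds $R$ by at most $pb^2\int\varphi(v)e^{-b|v|}dv\le pb$.

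Given $x_0$, the loss is $b^2S$, where $S$ is a sum of independent Bernoulli variables. For $\lambda\in(0,1]$ we have $\log\mathbb E[e^{\lambda S}|x_0]\le(\lambda+\lambda^2)\mathbb E[S|x_0]$. Also $\mathbb ES\le m$. Applying (3) with $\lambda=\vartheta^{3/2}$ gives

$$P^{\rm DRO}_{r'}\le mb+\lambda mb^2+\frac{b^2r'^2}{2\lambda}\le mb^2\Big(\frac1b+\big(1+18r'^2/r^2\big)\vartheta^{3/2}\Big). \tag{7}$$

*Lower bound for one-shot AT.* Call a coordinate *marked* if its clean value is $b$ and $v\in[\vartheta,2\vartheta]$. This has probability between $p\vartheta/3$ and $p\vartheta/2$.

First consider the scalar problem in which a marked observation is always lowered by $3\vartheta$. This moves the mass of $q_1$ from $[\vartheta,2\vartheta]$ to $[-2\vartheta,-\vartheta]$. Let $b\to\infty$. On the first interval, the integrand defining $R$ is at most $q_0=o(p)$. On the second, $q_0/p\to\infty$ uniformly, so the integrand is $(1-o(1))q_1$ both before and after the move. Hence, for large $b$, the new Bayes risk is at least $R+pb^2\vartheta/4$.

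Now let the adversary lower all marked coordinates if there are at most $2m\vartheta$ of them, and do nothing otherwise. Then $\|u\|^2\le18m\vartheta^3\le r^2$.

Let $E_i$ be the event that at most $m\vartheta$ coordinates other than $i$ are marked. Their number has mean and variance at most $m\vartheta/2$. Chebyshev's inequality gives $\mathbb P(E_i^c)\le2/(m\vartheta)\le72\vartheta^2/r^2$. Condition on the data and noise in all coordinates other than $i$. For small $\vartheta$ we have $m\vartheta\ge1$, so on $E_i$ estimating coordinate $i$ is exactly the scalar problem above. Every denoiser therefore has risk at least

$$(1-72\vartheta^2/r^2)(R+pb^2\vartheta/4)\ge R+pb^2\vartheta/5$$

in that coordinate, again for small $\vartheta$. Thus $P_r^{\rm one}\ge mb^2\vartheta/5$. This exceeds $N$ times (7) when $\vartheta$ is small and $b$ is large. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

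Write $\xi_k=B(1-\tau_k)-B(1-\tau_{k-1})$ for $1\le k\le K+1$.

**Lemma 2.** *Every canonical scheme satisfies $\mathcal L_r^{\rm AT}(f)\le\mathcal L_r^{\rm DRO}(f)$ for all Borel $f$.*

*Proof.* Fix $x_0$. The Brownian bridges between the grid times are independent of the $\xi_k$, so we include them in the seed. Condition on the seed, and put $z_1=\xi_1$ and $z_{k+1}=\xi_{k+1}+u_k$.

Recursively, $z_1,\dots,z_k$ determine $\xi_1,\dots,\xi_k$, and hence $u_k$. So the conditional law of $z_{k+1}$ is $\mathcal N(u_k,c_kI)$. By the chain rule, the KL divergence of the law of $(z_k)$ from that of $(\xi_k)$ is $\sum_k\mathbb E\|u_k\|^2/(2c_k)$. Averaging over the seed and passing to the sum cannot increase the divergence. Since $\sum_kz_k=\epsilon+\sum_ku_k$, the perturbed noise has a law in the KL ball. ∎

For the converse, we decompose a distribution shift into orthogonal pieces that become known one at a time.

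**Lemma 3.** *Let $\xi_k\sim\mathcal N(0,h_kI)$, $1\le k\le n$, be independent, with $h_k>0$, and put $H_k=h_k+\dots+h_n$. Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$ and the first $k$ of a sequence of independent auxiliary uniform variables. If $D_{KL}(\nu\|\mathcal N(0,H_1I))\le r^2/2$, there are $\mathcal F_k$-measurable vectors $\Delta_k$, pairwise orthogonal in $L^2$, such that*

$$\sum_{k=1}^n(\xi_k+\Delta_k)\sim\nu,\qquad\sum_{k=1}^n\frac{\mathbb E\|\Delta_k\|^2}{H_k}\le r^2 .$$

*Proof.* Tilt the joint law of the increments by the density $\frac{d\nu}{d\mathcal N(0,H_1I)}(z_1+\dots+z_n)$. Under the tilted law the sum has law $\nu$, and the divergence from the original joint law is at most $r^2/2$. Let $\nu_j(\cdot|z_{<j})$ be its successive conditional laws.

Construct $z_1,\dots,z_n$ in order. Given $z_{<j}$, take an optimal coupling of $\mathcal N(0,h_jI)$ and $\nu_j(\cdot|z_{<j})$, and draw $z_j$ from this coupling conditionally on $\xi_j$. The couplings can be chosen measurably in $z_{<j}$ and in any parameter of $\nu$ (Villani, 2009, Corollary 5.22). Then $\sum_jz_j\sim\nu$. By (2) and the chain rule, the $\mathcal F_j$-measurable vectors $w_j=z_j-\xi_j$ satisfy

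$$\sum_j\mathbb E\|w_j\|^2/h_j\le r^2 .$$

Let $\Pi_1=\mathbb E[\cdot|\mathcal F_1]$ and $\Pi_k=\mathbb E[\cdot|\mathcal F_k]-\mathbb E[\cdot|\mathcal F_{k-1}]$ for $k\ge2$. These are mutually orthogonal projections that sum to the identity on $L^2(\mathcal F_n)$. Set $\Delta_k=\Pi_k\sum_jw_j$, so that $\sum_k\Delta_k=\sum_jw_j$. Since $\Pi_kw_j=0$ for $j<k$, Cauchy–Schwarz gives

$$\frac{\mathbb E\|\Delta_k\|^2}{H_k}\le\sum_{j\ge k}\frac{\mathbb E\|\Pi_kw_j\|^2}{h_j}.$$

Sum over $k$ and use $\sum_k\mathbb E\|\Pi_kw_j\|^2=\mathbb E\|w_j\|^2$. ∎

*Proof of Theorem 1.* The first inequality is Lemma 2. For the second, fix an admissible kernel $\nu$ and condition on $x_0$. Apply Lemma 3 to $\nu_{x_0}$ with $n=K+1$, so that $H_k=\tau_{k-1}$.

The adversary spreads a fraction $\beta_k$ of each $\Delta_k$ over rounds $k,\dots,K$:

$$u_j=c_j\sum_{k\le j}\frac{\beta_k\Delta_k}{\tau_k},\qquad1\le j\le K .$$

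Each $u_j$ is $\mathcal F_j$-measurable, as required. Orthogonality and $\sum_{j=k}^Kc_j=\tau_k$ give

$$\sum_{j=1}^Ku_j=\sum_{k=1}^K\beta_k\Delta_k,\qquad\sum_{j=1}^K\frac{\mathbb E\|u_j\|^2}{c_j}=\sum_{k=1}^K\frac{\beta_k^2\,\mathbb E\|\Delta_k\|^2}{\tau_k}. \tag{8}$$

Choose $\beta_k=A\sqrt{\tau_k/\tau_{k-1}}$ for $1\le k\le K+1$, so that $\beta_{K+1}=0$. By (8) and Lemma 3, the energy is at most $A^2r^2$.

The grid satisfies $\sqrt{\tau_{k-1}}=A\sqrt{\tau_k}+\rho$ for $1\le k\le K+1$, so $1-\beta_k=\rho/\sqrt{\tau_{k-1}}$. The vector $z=\epsilon+\sum_{k\le K+1}\Delta_k$ has law $\nu_{x_0}$, and

$$\mathbb E\Big\|z-\epsilon-\sum_ju_j\Big\|^2=\sum_{k=1}^{K+1}(1-\beta_k)^2\,\mathbb E\|\Delta_k\|^2\le\rho^2r^2 .$$

Now average over $x_0$. Since $\sqrt{\ell_f}$ is $L$-Lipschitz in the noise, Minkowski's inequality yields

$$\sqrt{\mathbb E\,\ell_f(x_0,z)}\le\sqrt{\mathcal L_{Ar}^{\rm AT}(f)}+\rho Lr .$$

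Take the supremum over $\nu$. ∎

*Proof of Corollary 1.* If $\nu$ is admissible at radius $Ar$, then by convexity $A^{-2}\nu+(1-A^{-2})\gamma$ is admissible at radius $r$. Hence, whenever $\mathcal L(f)<\infty$,

$$\mathcal L_{Ar}^{\rm DRO}(f)\le\mathcal L(f)+A^2\big(\mathcal L_r^{\rm DRO}(f)-\mathcal L(f)\big). \tag{9}$$

Apply (5) to $\hat f$, use $\mathcal L^{\rm AT}_{Ar}(\hat f)\le\mathcal L^{\rm AT}_{Ar}(f)\le\mathcal L^{\rm DRO}_{Ar}(f)$, and then use (9). ∎

### A.4 Proof of Theorem 2

Fix a kernel $\nu$ admissible at radius $r$, and condition on $x_0$. By (2), $\mathbb E_{\nu_{x_0}}\|z\|^2\le(\sqrt d+r)^2$. Therefore

$$\begin{aligned}2D_{KL}\big(\nu_{x_0}\|\mathcal N(0,(1-\tau_K)I)\big)&=2D_{KL}(\nu_{x_0}\|\gamma)+\frac{\tau_K}{1-\tau_K}\mathbb E_{\nu_{x_0}}\|z\|^2+d\log(1-\tau_K)\\&\le r^2+\frac{(\sqrt d+r)^2}{A^{2K}-1}\le A^2r^2 .\end{aligned}$$

Apply Lemma 3 to the first $K$ increments, with radius $Ar$. Here $H_k\le\tau_{k-1}=A^2\tau_k$. Taking $\beta_k=1$ in (8) gives an adversary of energy at most $A^4r^2$.

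Its output is exactly $z+\xi_{K+1}$, where $z\sim\nu_{x_0}$ and $\xi_{K+1}\sim\mathcal N(0,A^{-2K}I)$ is independent of $(x_0,z)$. Jensen's inequality gives

$$\mathbb E\,\ell_{\bar f}(x_0,z)\le\mathbb E\,\ell_f(x_0,z+\xi_{K+1})\le\mathcal L_{A^2r}^{\rm AT}(f).$$

Where the expectation defining $\bar f$ does not exist, the conditional loss of $f$ is infinite, so the bound still holds. Together with Lemma 2, this proves the first chain of inequalities.

Taking infima over $f$ gives $P_r^{\rm DRO}\le P_{A^2r}^{\rm AT}\le P^{\rm DRO}_{A^2r}$. Finally, (9) with $A^2$ in place of $A$, together with $\mathcal L(f)\ge\mathcal L_*$, gives $P^{\rm DRO}_{A^2r}\le A^4P_r^{\rm DRO}$. ∎

## B Proofs in Section 5

Throughout, the scheme satisfies (6), and we test as in Appendix A.1. For $\tau\ge0$ define

$$C(\tau)=\sum_{k:\tau_k\le\tau}c_k,\qquad U(\tau)=\big(\sqrt{\min\{\tau,1\}}+2\rho\big)^2 .$$

We first linearize (6). For a 1-Lipschitz $g$, let $\mathsf A_r(g)$ and $\mathsf D_r(g)$ be the suprema of $\mathbb Eg-\mathbb E_\gamma g$ over the noise laws available to the AT and DRO adversaries at radius $r$. These laws have uniformly bounded second moments, by (2) and by $\mathbb E\|\sum_ku_k\|^2\le C(1)r^2$. For $M>0$,

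$$M+\mathbb Eg\le\sqrt{\mathbb E(M+g)^2}\le M+\mathbb Eg+\frac{\mathbb Eg^2}{2M}.$$

Testing with $M+g$ and letting $M\to\infty$ therefore gives

$$\mathsf A_r(g)\le\mathsf D_r(g)+\rho r,\qquad\mathsf D_r(g)\le\mathsf A_{Ar}(g)+\rho r. \tag{10}$$

**Lemma 4.** *$C(\tau)\le U(\tau)$ for all $\tau>0$.*

*Proof.* For $g(z)=z_1$, constant moves proportional to $c_ke_1$ give $\mathsf A_r(g)\ge r\sqrt{C(1)}$, while (2) gives $\mathsf D_r(g)\le r$. By (10), $\sqrt{C(1)}\le1+\rho$. This covers $\tau\ge1$.

Now let $0<\tau<1$ with $C(\tau)>0$, and put $\chi=\sqrt{1-\tau}$. Test with $g_a$ from Lemma 1, where $a=b/\chi$. Letting $d\to\infty$ and then $\lambda\uparrow1$ gives

$$\limsup_{d\to\infty}\mathcal L_r^{\rm DRO}\le r^2\,\frac{1-\chi}{1+\chi}=\frac{r^2\tau}{(1+\chi)^2}.$$

Using its seed, the AT adversary attacks with probability $p=r^2C(\tau)/(\tau a)^2$, which is at most one for large $d$. When it attacks, it finds the index $i$ of the largest coordinate of $B(1-\tau)$. It plays $u_k=c_k\tau a\,e_i/C(\tau)$ in every round with $\tau_k\le\tau$, and zero in the others. Its energy is $p(\tau a)^2/C(\tau)=r^2$.

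After an attack, coordinate $i$ equals $\chi b+\tau a+O_{\mathbb P}(1)=a+O_{\mathbb P}(1)$. Since $a-b\to\infty$, we have $g_a/(a-b)\to1$ in probability, conditionally on an attack. Hence

$$\liminf_{d\to\infty}\mathcal L_r^{\rm AT}\ge p(a-b)^2=\frac{r^2C(\tau)}{(1+\chi)^2}.$$

The first inequality in (6) now gives $\sqrt{C(\tau)}\le\sqrt\tau+(1+\chi)\rho$. ∎

**Lemma 5.** *Let $s>0$ and let $T$ be exponential with mean $s^2$. Put $V=\mathbb E\min\{T,1\}=s^2(1-e^{-1/s^2})$. Then*

$$\sqrt V\le A\sqrt{\mathbb E\,C(T)}+\sqrt2\,\rho .$$

*Proof.* Let $d$ be even. Put $\psi_i(v)=\sin(v/s)$ for odd $i$ and $\psi_i(v)=\cos(v/s)$ for even $i$, and set

$$g(z)=\frac s{\sqrt d}\sum_{i=1}^d\psi_i(z_i).$$

Then $\|\nabla g\|\le1$ and $\|\nabla^2g\|_{\rm op}\le1/(s\sqrt d)$. The average of the Gaussian variances of the $\psi_i$ is $\bar v=(1-e^{-1/s^2})/2$.

For DRO, fix $0<\lambda<r/\sqrt{\bar v}$ and consider the density

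$$\prod_{i=1}^d\Big(1+\frac{\lambda}{\sqrt d}\big(\psi_i(z_i)-\mathbb E_\gamma\psi_i\big)\Big)$$

with respect to $\gamma$. It is positive for large $d$. Its KL divergence tends to $\lambda^2\bar v/2<r^2/2$, because $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$. It raises the mean of $g$ by $\lambda s\bar v$. Letting $\lambda\uparrow r/\sqrt{\bar v}$ gives $\liminf_d\mathsf D_r(g)\ge r\sqrt{V/2}$.

For AT, let $G_k$ be the conditional expectation of $\nabla g(B(1))$ given the information available in round $k$. Its $i$-th coordinate is

$$e^{-\tau_k/(2s^2)}\,\frac{s}{\sqrt d}\,\psi_i'\big(B_i(1-\tau_k)\big).$$

Pairing sines with cosines gives $\mathbb E\|G_k\|^2=\frac12e^{-\tau_k/s^2}$. By Taylor's theorem and Cauchy–Schwarz, an adversary of energy at most $A^2r^2$ raises the mean of $g$ by at most

$$\sum_k\mathbb E\langle G_k,u_k\rangle+\frac{C(1)A^2r^2}{2s\sqrt d}\le Ar\Big(\frac12\sum_kc_ke^{-\tau_k/s^2}\Big)^{1/2}+O(d^{-1/2}).$$

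The last sum equals $\sum_kc_k\mathbb P(T\ge\tau_k)=\mathbb E\,C(T)$. Apply the second inequality in (10) and let $d\to\infty$. ∎

*Proof of Theorem 3.* Put

$$J=\int_0^1\frac{ds}{\kappa s+\rho}.$$

Since $\log(1+\kappa)\ge\kappa\log2$ on $[0,1]$, we have $\Phi(\kappa,\rho)\le J/\log2$. It therefore suffices to show $J\le2640(K+1)$.

*Case 1: $\kappa\le1/440$.* Let $\rho\le s\le1$, and take $T$ and $V\le s^2$ from Lemma 5. Since $\mathbb E\sqrt T\le s$,

$$\mathbb E\,U(T)\le V+4\rho s+4\rho^2\le V+8\rho s .$$

Lemma 5 and $A^{-2}\ge1-2\kappa$ give

$$\mathbb E\,C(T)\ge A^{-2}\big(\sqrt V-\sqrt2\rho\big)_+^2\ge V-2\kappa s^2-3\rho s .$$

Thus

$$\mathbb E\,(U-C)(T)\le11s(\kappa s+\rho). \tag{11}$$

Let $N_s$ be the number of $\tau_k$ in $I_s=(s^2/4,s^2)$. They cut $I_s$ into $N_s+1$ intervals on which $C$ is constant. By Lemma 4, $U-C$ is nonnegative on $(0,\infty)$. On each of these intervals its derivative is at least one, so its integral is at least half the squared length of the interval. By Cauchy–Schwarz,

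$$\int_{I_s}(U-C)\ge\frac{(3s^2/4)^2}{2(N_s+1)}.$$

The density of $T$ on $I_s$ is at least $1/(es^2)$. Comparing with (11) gives

$$N_s+1\ge\frac1{110}\cdot\frac s{\kappa s+\rho}.$$

If $s\ge440\rho$, then $s/(\kappa s+\rho)\ge220$, and so $s/(\kappa s+\rho)\le220N_s$. The intervals $I_s$ for $s=1,\frac12,\frac14,\dots$ are disjoint. Summing over those values with $s\ge440\rho$,

$$J\le440+\sum_s\int_{s/2}^s\frac{dv}{\kappa v+\rho}\le440+\sum_s\frac s{\kappa s+\rho}\le440+220K .$$

*Case 2: $1/440<\kappa\le1$.* Let $20\rho\le s\le1$. We claim that $(s^2/400,\,400s^2]$ contains some $\tau_k$. Suppose not. Lemma 4 gives $C(\tau)\le9\tau$ for $\tau\ge\rho^2$, so

$$\mathbb E\,C(T)\le C(s^2/400)+9\,\mathbb E\big[T\,\mathbf 1\{T>400s^2\}\big]\le9s^2\Big(\frac1{400}+401e^{-400}\Big)<(0.16s)^2 .$$

Lemma 5 would then give $0.79s\le\sqrt V\le0.32s+\sqrt2\,s/20$, which is false. This proves the claim.

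These intervals are disjoint for $s=400^{-j}$, $j\ge0$. Hence $K\ge\log_{400}(1/(20\rho))$, and so $K+1\ge\frac16\log(1+1/\rho)$. Finally,

$$J=\frac1\kappa\log\Big(1+\frac\kappa\rho\Big)\le440\log\Big(1+\frac1\rho\Big)\le2640(K+1).$$

This completes the proof. ∎
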